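# On the Optimal Accuracy of Approximate Bayesian Computation with a Fixed Number of Replications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several likelihood-free methods, among them synthetic likelihood and empirical likelihood ABC, estimate the density of an $r$-dimensional summary statistic from $m$ simulated replicates and insert the estimate in a Markov chain. In this article we determine how close any such method can come to the true posterior given the summary. We keep $m$ fixed, let the sample size $n$ grow, and assume that the summary has an Edgeworth expansion with unknown cumulants. The only restriction on the estimate is that its noise remain uniformly integrable. For a scalar summary the best possible total variation error is of exact order $n^{-(m-2)}$, so every additional replicate is worth a factor of $n$. In any dimension the best order is $n^{-\nu}$, where $(m-r-1)/2\le\nu\le m-r-1$, and $\nu/m\to1$ for fixed $r$. For all $m\ge r+2$ this order is attained by a non-negative, affine equivariant likelihood, which is obtained from an information projection and has no tolerance, distance or tuning parameter. In particular, $r+2K+1$ replicates suffice for an error $O(n^{-K})$, and $2r(K+1)+2$ suffice for that error with bounded variance.

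## 1. Introduction

Many statistical models are available only as computer programs which turn a parameter value into a data set. Approximate Bayesian computation (ABC) reduces each data set to a summary statistic and uses simulation to approximate the posterior given the observed summary. Simulation usually dominates the cost. It is therefore basic to ask how much accuracy a given number of simulations can buy.

Chaudhuri, Ghosh and Pham (2024) proposed an economical procedure, called ABCel. At each parameter value it draws a small number $m$ of replicated summaries, and combines their empirical likelihood weights with an entropy estimate. Its aim is to reproduce the true posterior without a tolerance, a distance, or a normal model for the summary. Those authors study consistency and discuss how $m$ should be related to the sample size $n$. Their proposal raises a more general question. Among *all* likelihoods computed from $m$ replicates and the observed summary, which comes closest to the true posterior, and how close does it come?

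In this article we answer this question at the level of rates, for summaries which have Edgeworth expansions. The number of replicates need not grow with $n$. Instead it determines the *exponent* of the error. For $m\ge r+2$ the optimal order is $n^{-\nu(m,r)}$, where

$$\nu(m,1)=m-2,\qquad \nu(r+2,r)=1,\qquad \frac{m-r-1}{2}\le\nu(m,r)\le m-r-1,\qquad \lim_{m\to\infty}\frac{\nu(m,r)}{m}=1 .$$

Earlier results concern two groups of methods. Rejection ABC with tolerance $\delta$ has bias of order $\delta^2$ and cost of order $\delta^{-r}$ (Barber et al., 2015), so accuracy has a polynomial price. Its posterior has the correct limit only when the tolerance is so small that the acceptance rate vanishes (Frazier et al., 2018). A regression adjustment restores first order correctness at a non-vanishing acceptance rate (Li and Fearnhead, 2018).

The second group starts from the Gaussian synthetic likelihood of Wood (2010). Price et al. (2018) implemented it with the estimator of Ghurye and Olkin (1969), which is unbiased when the summary is exactly normal. Frazier et al. (2023) proved a Bernstein–von Mises theorem for the synthetic likelihood with $m\to\infty$. A Gaussian model leaves the skewness term, of order $n^{-1/2}$, uncorrected. The saddlepoint and copula estimators of Fasiolo et al. (2018) and An et al. (2020) allow for non-normality by fitting a more flexible density to many replicates. On the negative side, no estimator is unbiased for all continuous densities (Rosenblatt, 1956), and the sign of an unbiased estimator cannot in general be controlled (Jacob and Thiery, 2015). We know of no earlier result which gives higher order accuracy for fixed $m$, or a limit to it.

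### 1.1. Notations

Throughout, $m\ge r+2$, $q=m-r-1$ and $\epsilon=n^{-1/2}$. The normal density on $\mathbb R^r$ is $\phi_{\mu,\Sigma}$, and $\phi=\phi_{0,I}$. For $x=(x_1,\dots,x_m)\in(\mathbb R^r)^m$ and a multi-index $\alpha$, put $p_\alpha(x)=\sum_ix_i^\alpha$ and $f^{\otimes m}(x)=\prod_if(x_i)$. The symbol $[\,\cdot\,]_k$ truncates a power series in $\epsilon$ after the term $\epsilon^k$. Constants $c,C>0$ never depend on $n$.

### 1.2. Weights on shapes

A sample of replicates consists of its mean, its scatter matrix and a standardised *shape*. The Ghurye–Olkin estimator ignores the shape. We multiply it by a non-negative function of the shape, subject to finitely many linear constraints. The constraints do not involve the model, and they remove the first $k$ Edgeworth terms from the bias whatever the cumulants are.

Multiplicative corrections of a density estimate are familiar (Hjort and Glad, 1995; Efron and Tibshirani, 1996). The use of constrained weights and information projections follows Chaudhuri et al. (2024). Here the weights sit on the space of shapes, rather than on the individual replicates.

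### 1.3. Feasibility and the optimal exponent

As in empirical likelihood, the weights exist under a convex hull condition. We show that this condition holds for $k<q$ and fails for $k=2q$ (Theorem 1). The first order at which it fails limits every other method as well (Theorem 3). The proposed likelihood is thus rate optimal even in the cases where we only have bounds for the exponent.

## 2. The Shape-Weighted Posterior

### 2.1. Setup

A *model* consists of a parameter space $\Theta$, a prior probability $\pi$, and densities $f_{n,\theta}$ of the summary. The target is $\Pi_n(d\theta\mid s_o)\propto f_{n,\theta}(s_o)\pi(d\theta)$, where $s_o$ is the observed summary.

An *$m$-replicate likelihood* is a measurable function $L_n(x;z)\ge0$ of the replicates $x$ and the observed value $z$. It may depend on $n$, but not on the model. A pseudo-marginal chain which uses it (Andrieu and Roberts, 2009) has the stationary law

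$$\hat\Pi_n(d\theta\mid z)\propto g_{n,\theta}(z)\,\pi(d\theta),\qquad g_{n,\theta}(z)=\int L_n(x;z)f_{n,\theta}^{\otimes m}(x)\,dx .$$

Kernel ABC, the synthetic likelihoods and ABCel are all of this form.

Let $\theta\sim\pi$, and given $\theta$ let $s_o,x_1,\dots,x_m$ be independent with density $f_{n,\theta}$. The *error* and the *noise* of $L_n$ are

$$\mathcal E_n=E\,\big\|\hat\Pi_n(\cdot\mid s_o)-\Pi_n(\cdot\mid s_o)\big\|_{TV},\qquad W_n=\frac{L_n(x;s_o)}{g_{n,\theta}(s_o)} .$$

The distance is taken to be $1$ if $\hat\Pi_n$ is undefined, and $W_n=0$ if its denominator is $0$ or $\infty$. We call $L_n$ *stable* in the model if

$$\lim_{K\to\infty}\limsup_{n\to\infty}E\big[W_n1_{\{W_n>K\}}\big]=0 .$$

Some such requirement is needed, since a rapidly shrinking tolerance gives any accuracy with $m=1$. At stationarity the chain carries a size-biased copy of the noise, and it sticks wherever this copy is large. Stability asks that such states have little stationary mass.

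We make the following assumption on the model.

**(A1)** (Edgeworth expansion) There are vectors $\mu=\mu_{n,\theta}$, invertible matrices $A=A_{n,\theta}$, and polynomials $V_j=V_{j,n,\theta}$ of degree at most $j+2$, with coefficients bounded in $(n,\theta)$, for which the following holds. For all $k\ge0$ and $\beta>0$, the density $\bar f$ of the standardised summary $A^{-1}(s-\mu)$ satisfies

$$\Big|\bar f(y)-\phi(y)\Big[\exp\sum_{j\ge1}\epsilon^jV_j(y)\Big]_k\Big|\le C_{k,\beta}\,\epsilon^{k+1}(1+|y|^2)^{-\beta/2}$$

for all large $n$, uniformly in $\theta$ and $y$.

None of $\mu$, $A$ and $V_j$ is known to the user. No identifiability or smoothness in $\theta$ is assumed.

**Remark 1.** This is the ordinary Edgeworth expansion in exponential form (see Takemura and Takeuchi, 1988, and Appendix A). For each $\theta$ it holds for a mean of i.i.d. vectors with all moments, a non-singular covariance, and a characteristic function in some $L^p$ with $p<\infty$ (Bhattacharya and Rao, 1976, Theorem 19.2).

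### 2.2. Construction of the Shape-Weighted Likelihood

Let $\bar x$ be the mean of the replicates, $S=\sum_i(x_i-\bar x)(x_i-\bar x)^{T}$ and $T=(\bar x,S)$. Define

$$u_i=S^{-1/2}(x_i-\bar x),\qquad v=S^{-1/2}(z-\bar x).$$

The shape $u=(u_1,\dots,u_m)$ lies in

$$\mathcal S_m=\Big\{u:\ \sum_iu_i=0,\ \sum_iu_iu_i^{T}=I\Big\}.$$

This is the manifold of orthonormal $r$-frames in the hyperplane of $\mathbb R^m$ orthogonal to $(1,\dots,1)$. It is connected because $m\ge r+2$. Let $\sigma_m$ be its uniform distribution.

For $v$ in the ball $\mathcal B=\{|v|^2<(m-1)/m\}$ and $y\in\mathcal S_{m-1}$, put

$$B_v=\Big(I-\frac{m}{m-1}vv^{T}\Big)^{1/2},\qquad \iota_v(y)=\Big(v,\ B_vy_1-\frac{v}{m-1},\ \dots,\ B_vy_{m-1}-\frac{v}{m-1}\Big).$$

The map $\iota_v$ is a bijection from $\mathcal S_{m-1}$ to the *fibre* $\{u\in\mathcal S_m:u_1=v\}$. Under $\sigma_m$, the point $u_1$ has a density $\gamma(v)\propto(\det B_v)^{q-2}$ on $\mathcal B$. Given $u_1=v$, the shape is distributed as $\iota_v(y)$ with $y\sim\sigma_{m-1}$.

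Give the symbol $p_\alpha$ the *order* $(|\alpha|-2)_+$, and let orders add under multiplication. Let $\mathcal P_k$ be the finite dimensional space of polynomials of order at most $k$ in the indeterminates $p_\alpha$, $|\alpha|\ge3$. Its elements define functions of the shape. We seek weights $w(u\mid v)\ge0$ such that

$$\int F(u)\,w(u\mid v)\,\sigma_m(du)=\int F(\iota_v(y))\,\sigma_{m-1}(dy)\qquad\text{for all }F\in\mathcal P_k. \tag{1}$$

In words, the weighted shape has the same low order moments as a shape in which one replicate equals the observed summary. We call $v\in\mathcal B$ *$k$-feasible* if such weights exist.

Suppose that $w$ is measurable, satisfies (1) for almost every $v\in\mathcal B$, and obeys $w(Ou\mid Ov)=w(u\mid v)$ for all orthogonal $r\times r$ matrices $O$. Then we call

$$L(x;z)=(\det S)^{-1/2}\,\gamma(v)\,w(u\mid v)\,1_{\{v\in\mathcal B\}} \tag{2}$$

a *shape-weighted likelihood of order $k$*. It does not depend on $n$. An affine change of the summary only rotates or reflects $(u,v)$, so $L$ transforms as a density. The choice $w=1$ has order $0$ and gives the Ghurye–Olkin estimator.

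The canonical weights minimise $\int w\log w\,d\sigma_m$ subject to (1), and are zero when $v$ is infeasible. They define the information projection of $\sigma_m$ (Csiszár, 1975). Let $1,G_1,\dots,G_D$ be a basis of the functions on $\mathcal S_m$ given by $\mathcal P_k$. Put $G=(G_1,\dots,G_D)$ and $b(v)=\int G\circ\iota_v\,d\sigma_{m-1}$. By Lemma 2 below, the canonical weights are

$$w(u\mid v)=\frac{e^{\lambda^{T}G(u)}}{\int e^{\lambda^{T}G}\,d\sigma_m},\qquad\text{where $\lambda=\lambda(v)$ solves}\quad\int G\,w\,d\sigma_m=b(v). \tag{3}$$

The minimiser is unique, which gives the required invariance. The function $\lambda$ depends only on $(m,r,k)$, so the same function serves for every model.

### 2.3. Example

Take $r=1$, $m=3$ and $k=1$. The shapes form a circle, on which $u_1=\sqrt{2/3}\cos\psi$ and $a:=\sqrt6\,\sum_iu_i^3=\cos3\psi$, with $\psi$ uniform. On the fibre, $a$ equals $b:=\sqrt6\,(3v^3-3v/2)$. For $|b|<1$ the Poisson kernel solves (1), and (2) becomes

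$$L(x;z)=\frac{1_{\{v^2<2/3\}}}{\pi\sqrt{S\,(2/3-v^2)}}\cdot\frac{1-b^2}{1-2ab+b^2}.$$

The last factor has the empirical likelihood form $\{1+\lambda(a-b)\}^{-1}$. By the results below, this function of three replicates has error $O(1/n)$ in every model satisfying (A1). No stable function of three replicates has error $o(1/n)$ in all such models.

## 3. Justification for the Shape-Weighted Posterior

We first explain why the constraints remove bias, and then determine when they can be met. The proofs are in Appendix B.

### 3.1. A Reproducing Identity

Let $\mathcal F_k$ be the span of the products $\prod_jp_{\alpha_j}(x)$ of order at most $k$. Any number of factors with $|\alpha_j|\le2$ is now allowed. Note that $\|x\|^2=\sum_i|x_i|^2$, and hence $\phi^{\otimes m}(x)$, is a function of $T$.

**Lemma 1.** *Let $L$ be a shape-weighted likelihood of order $k$. The identity*

$$\int L(x;z)\,H(x,z)\,dx=\int H\big((z,x_2,\dots,x_m),z\big)\,dx_2\cdots dx_m$$

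*holds for almost every $z$ in each of the following cases:*

*(a) $H$ is a non-negative measurable function of $(T,z)$;*

*(b) $H=F\,\phi^{\otimes m}$ with $F\in\mathcal F_k$.*

For $H=f^{\otimes m}$ this identity would say that $L$ is unbiased for $f(z)$. Under (A1), the function $\bar f^{\otimes m}$ is of the form (b), apart from a remainder which is controlled by (a).

### 3.2. Feasibility of the Constraints

Call $F\in\mathcal P_k$ an *obstruction* at $v$ if it is non-negative on $\mathcal S_m$, is not identically zero there, and vanishes on the fibre $\{u_1=v\}$.

**Lemma 2.** *For $v\in\mathcal B$ the following are equivalent: (i) $v$ is $k$-feasible; (ii) $\mathcal P_k$ contains no obstruction at $v$; (iii) $b(v)$ is interior to the convex hull of $G(\mathcal S_m)$. Such $v$ form an open set, on which (3) has a unique and continuous solution.*

The main algebraic step is to show that standardised sample moments satisfy no relation of low order. It is classical that the power sums of $N$ unconstrained vectors satisfy no relation of total degree at most $N$ (see Domokos, 2009). In our setting the first two moments are fixed, and a polynomial of order $k$ may have total degree $3k$.

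**Lemma 3.** *If $F\in\mathcal P_k$ vanishes on $\mathcal S_N$ for some $N\ge r+1+k$, then $F$ is the zero polynomial.*

We now define the exponent by

$$\nu=\nu(m,r)=\tfrac12\min\big\{k:\ \text{the points of $\mathcal B$ which are not $k$-feasible have positive measure}\big\}.$$

Thus the canonical likelihood exists for every order $k\le2\nu-1$.

**Theorem 1.** *Let $q=m-r-1\ge1$.*

*(a) Every $v\in\mathcal B$ is $(q-1)$-feasible, and none is $2q$-feasible. Hence $q/2\le\nu\le q$.*

*(b) If $r=1$ or $q=1$, then $\nu=q$.*

*(c) $\nu\ge m-C_r\,m^{(r+1)/(r+2)}$, where $C_r$ depends only on $r$.*

## 4. Properties of the Shape-Weighted Posterior

The results of this section are proved in Appendix C.

### 4.1. Posterior Accuracy

**Theorem 2.** *Assume (A1). Every shape-weighted likelihood of order $k$ is stable. For every $\beta>0$ and almost every $z$ it satisfies, uniformly in $\theta$,*

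$$|g_{n,\theta}(z)-f_{n,\theta}(z)|\le C\,n^{-(k+1)/2}\,|\det A|^{-1}\big(1+|A^{-1}(z-\mu)|\big)^{-\beta}. \tag{4}$$

*Its error is $\mathcal E_n=O(n^{-(k+1)/2})$. In particular, the canonical likelihood of order $2\nu-1$ has $\mathcal E_n=O(n^{-\nu})$.*

Since $\Theta$ is arbitrary, the theorem also covers posterior model probabilities and weakly identified parameters. In a regular model the same rate holds at a fixed true value.

**Corollary 1.** *In addition, let $\theta_o$ be an interior point of $\Theta\subset\mathbb R^d$, and let $\pi$ have a bounded density which is bounded away from zero near $\theta_o$. Suppose that the singular values of $\sqrt nA_{n,\theta}$ and the ratios $|\mu_{n,\theta}-\mu_{n,\theta_o}|/|\theta-\theta_o|$ lie in a fixed compact subset of $(0,\infty)$. If $s_o\sim f_{n,\theta_o}$, then*

$$\|\hat\Pi_n(\cdot\mid s_o)-\Pi_n(\cdot\mid s_o)\|_{TV}=O_p(n^{-(k+1)/2}).$$

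With $m$ fixed, the proposed posterior therefore inherits any Bernstein–von Mises theorem satisfied by the true posterior, along with its first $k$ correction terms.

### 4.2. Optimality

The competitors in the next theorem need not be equivariant or of the form (2).

**Theorem 3.** *Let $(L_n)$ be any sequence of $m$-replicate likelihoods. There is a model satisfying (A1), with two parameter values and a normalised sum of $n$ i.i.d. vectors as its summary, in which either $L_n$ is unstable or*

$$\limsup_{n\to\infty}\,n^{\nu}\,\mathcal E_n>0 .$$

Nearly the same barrier is present in the most regular models. A *location model* has the summary $s=\theta+n^{-1/2}\sum_{j\le n}\xi_j$, where the $\xi_j$ are i.i.d. with a fixed law, and has the flat prior on $\mathbb R^r$. This is the rescaled problem of inferring a location from a sample mean. Suppose $L_n$ is invariant under a common translation of its arguments. Then the total variation distance does not depend on $s_o$, and the law of the noise does not depend on $\theta$, so error and stability remain defined.

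**Theorem 4.** *For every sequence of translation invariant $m$-replicate likelihoods, there is a location model satisfying (A1) in which either the sequence is unstable or $\limsup_n n^{m-r}\mathcal E_n>0$.*

### 4.3. Bounds on the Number of Replications

**Remark 2.** For an integer $K\ge1$, let $m_K$ be the least $m$ for which some likelihood is stable and has error $O(n^{-K})$ in all models satisfying (A1). Theorems 1–3 give

$$r+1+K\le m_K\le r+1+2K .$$

Moreover $m_K=K+2$ if $r=1$, and $m_K/K\to1$ as $K\to\infty$ for every $r$. Dimension and accuracy enter additively, although the bias being removed involves about $r^{2K+1}/(2K+1)!$ unknown cumulants when $r$ is large.

With more replicates, stability can be strengthened to a moment bound.

**Theorem 5.** *Let $a\ge2$, $k\ge1$ and $q>(a-1)(k+2)r$. There is a shape-weighted likelihood of order $k$ such that, under (A1), the conditional moment $E[W_n^a\mid\theta,s_o]$ is bounded for all large $n$, uniformly in $\theta$ and in almost all $s_o$ for which $A^{-1}(s_o-\mu)$ lies in a given compact set.*

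Taking $a=2$ and $k=2K-1$ shows that $2r(K+1)+2$ replicates give error $O(n^{-K})$ with bounded relative variance in this sense.

## 5. Discussion

For summaries with Edgeworth expansions, a tolerance-free likelihood built from a fixed number of replicates can reach any prescribed polynomial accuracy. The limit on its accuracy comes from non-negativity. A very accurate likelihood must weight the replicates as though one of them equalled the observed summary. Beyond a certain order, it can do so only by concentrating on a null set.

The results concern rates. We have not estimated the constants, which may grow quickly with $m$, $r$ and $k$. Assumption (A1) excludes lattice summaries and summaries with non-normal limits, such as maxima. The lower bounds concern likelihoods computed from the replicates at a single parameter value, and do not cover methods which pool simulations across parameter values. Finally, when both $r$ and $q$ exceed one, we have characterised and bounded $\nu(m,r)$, but a closed formula remains open.

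## Appendix A. Details of Remark 1

An Edgeworth series has the form $\exp\{\sum_j\epsilon^jK_j(-\partial)\}\phi$ with $\deg K_j\le j+2$. Its ratio to $\phi(y)$ is the formal series $E\exp\sum_j\epsilon^jK_j(y+iZ)$, where $Z$ is standard normal. The coefficient of $\epsilon^j$ in its logarithm is a combination of joint cumulants of $K_{j_1}(y+iZ),\dots,K_{j_l}(y+iZ)$ with $j_1+\dots+j_l=j$. By Wick's formula, each term of such a cumulant uses at least $l-1$ pairings of coordinates of $Z$. Its degree in $y$ is therefore at most $j+2l-2(l-1)=j+2$.

## Appendix B. Proofs of Results in Section 3

*Proof of Lemma 1.* Lebesgue measure on $(\mathbb R^r)^m$ is invariant under the orthogonal transformations of the index $i$ which fix $(1,\dots,1)$. These preserve $T$ and act transitively on shapes. Hence $dx$ is the product of a measure in $T$ and $\sigma_m(du)$.

Fix $T$ with $S$ non-singular. Each $p_\alpha(x)$ is a linear combination of the $p_{\alpha'}(u)$ with $|\alpha'|\le|\alpha|$, and conversely. So for fixed $T$, the spaces $\mathcal F_k$ and $\mathcal P_k$ give the same functions of $u$. Let $F\in\mathcal F_k$ and $\chi=\chi(T,z)\ge0$. Substituting $z=\bar x+S^{1/2}v$ and using (1), we get

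$$\iint L\,\chi F\,\sigma_m(du)\,dz=\int\chi(T,\bar x+S^{1/2}v)\,E_{\sigma_m}[F\mid u_1=v]\,\gamma(v)\,dv=\int\chi(T,x_1)\,F\,\sigma_m(du).$$

Multiply $\chi$ by the indicator of an arbitrary Borel set in $z$, and integrate over $T$. With $F=1$ this proves (a). In case (b), $|F|$ is bounded by a polynomial in $\|x\|^2$. All integrals then converge absolutely by (a), and the same argument applies. $\square$

*Proof of Lemma 2.* The manifold $\mathcal S_m$ is connected and analytic, so an obstruction is positive $\sigma_m$-almost everywhere. It cannot satisfy (1), and thus (i) implies (ii).

The convex hull has non-empty interior and contains $b(v)$. If $b(v)$ is on its boundary, a supporting hyperplane gives a non-zero $F\ge0$ whose mean on the fibre is zero. This is an obstruction, so (ii) implies (iii).

For a minimal exponential family with a bounded statistic, the mean map is a homeomorphism from $\mathbb R^D$ onto the interior of the convex hull of the support (Barndorff-Nielsen, 1978, Chapter 9). Hence (iii) implies (i). Since $b$ is continuous, the last assertion follows too. $\square$

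We shall need the action of $\iota_v$ on moments. Encode a formal sequence $(p_\alpha)_{|\alpha|\ge3}$ for $N$ points by the series

$$M(\tau)=N+\tfrac12|\tau|^2+\sum_{|\alpha|\ge3}p_\alpha\tau^\alpha/\alpha! .$$

For the moments of $y\in\mathcal S_N$, this series is $\sum_ie^{\tau\cdot y_i}$. When dealing with $\mathcal P_k$, we discard all terms of degree above $k+2$. The map $\iota_v:\mathcal S_N\to\mathcal S_{N+1}$ induces

$$\mathcal I_vM(\tau)=e^{-\tau\cdot v/N}M(B_v\tau)+e^{\tau\cdot v}. \tag{5}$$

This is an invertible affine map of formal sequences, and it is triangular with respect to $|\alpha|$. Consequently $F\mapsto F\circ\mathcal I_v$ is a bijection of $\mathcal P_k$.

*Proof of Lemma 3.* We use induction on $k$. The case $k=0$ holds because $\mathcal S_N$ is non-empty for $N\ge r+1$. Let $k\ge1$, and suppose $F\in\mathcal P_k$ vanishes on $\mathcal S_{N+1}$, where $N\ge r+k$.

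For small $v$, both $F\circ\mathcal I_v$ and $F\circ\mathcal I_{-v}$ vanish on $\mathcal S_N$. By (5), their terms of order exactly $k$ depend on $v$ only through $B_v=B_{-v}$. Their difference thus lies in $\mathcal P_{k-1}$, and it is zero by the induction hypothesis. So $F$ is invariant under $\mathcal I_v\mathcal I_{-v}^{-1}$ on all formal sequences.

Write a series for $N+1$ points as $N+1+H$, and regard $F$ as a function of $H$. By (5), the map $\mathcal I_v\mathcal I_{-v}^{-1}$ is

$$H\mapsto e^{-2\tau\cdot v/N}\{H+h(\tau\cdot v)\},\qquad h(t)=N+1-e^{-t}+e^{2t/N}(e^t-N-1).$$

Direct differentiation gives $h(0)=h'(0)=h''(0)=0$ and $h'''(0)=2(N+1)(N+2)/N^2$.

Differentiating the invariance at $v=0$ shows that $F$ is annihilated by every vector field $H\mapsto(\tau\cdot v)H$. Thus $F$ is invariant under their flows $H\mapsto e^{\tau\cdot v}H$. It follows that $F$ is also invariant under translation by $h(\tau\cdot v)$.

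Let $\mathcal T$ be the set of series $R=O(|\tau|^3)$ such that $F(H+R)=F(H)$ for all $H$. Since $F$ is a polynomial, $\mathcal T$ is a linear space, and it is finite dimensional after truncation. It is preserved by multiplication by $e^{\tau\cdot v}$, and hence by each coordinate of $\tau$. It contains $\lim_{t\to0}t^{-3}h(t\,\tau\cdot v)$, and hence every cube $(\tau\cdot v)^3$. Cubes span the cubic forms, so $\mathcal T$ contains all series $R=O(|\tau|^3)$. Therefore $F$ is constant, and so $F=0$. $\square$

*Proof of Theorem 1(a).* Put $N=m-1$. If $F\in\mathcal P_{q-1}$ vanishes on a fibre, then $F\circ\mathcal I_v$ vanishes on $\mathcal S_N$. Since $N=r+1+(q-1)$, Lemma 3 gives $F=0$. By Lemma 2, every $v$ is $(q-1)$-feasible.

For $y\in\mathcal S_N$, let $Y$ be the $N\times(r+1)$ matrix with rows $(N^{-1/2},y_i^{T})$. Let $Z$ be the diagonal matrix of the first coordinates of the $y_i$. We have $Y^{T}Y=I$, so $P=I-YY^{T}$ has rank $q-1$. By Sylvester's determinant identity,

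$$\det(I-tPZ)=\exp\Big(-\sum_{j\ge1}\frac{t^j}{j}\operatorname{tr}Z^j\Big)\,\det\Big(I+\sum_{j\ge1}t^j\,Y^{T}Z^jY\Big).$$

The entries of $Y^{T}Z^jY$ are multiples of power sums of order at most $j$. So the coefficient of $t^q$ on the right defines an element $R\in\mathcal P_q$. It is non-zero, since it contains $p_{(q+2,0,\dots,0)}$ with coefficient one. The left side has degree at most $q-1$, so $R$ vanishes on $\mathcal S_N$.

For any $v\in\mathcal B$, the polynomial $F=R\circ\mathcal I_v^{-1}\in\mathcal P_q$ vanishes on the fibre. By Lemma 3 it does not vanish identically on $\mathcal S_m$. Hence $F^2\in\mathcal P_{2q}$ is an obstruction. $\square$

*Proof of Theorem 1(b).* Let $F\in\mathcal P_{2q-1}$ be non-negative on $\mathcal S_m$ and vanish on the fibre over $v$. We show that $F=0$ on $\mathcal S_m$, unless $v$ belongs to a fixed null set.

Suppose first that $r=1$. By Newton's identities, $F$ is a polynomial of order at most $2m-5$ in the elementary symmetric functions $e_3,\dots,e_m$, where $e_j$ is given order $j-2$. Thus $F$ has degree at most one in $e_m$.

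For almost every $v$, the fibre contains a point $u^0$ with distinct coordinates. Let $u\in\mathcal S_m$ be close to $u^0$. Changing the constant term of $\prod_i(t-u_i)$ changes $e_m$ alone. For changes in a fixed small open interval, the roots remain real and form a point of $\mathcal S_m$. One such change makes $v$ a root. On this interval $F$ is affine and non-negative, and it has an interior zero. So it vanishes throughout, and $F(u)=0$. By analyticity, $F=0$ on $\mathcal S_m$.

Suppose next that $q=1$, and put $N=r+1$. Then $F=c_0+\sum_iK(u_i)$ for a cubic form $K$. Every point of the fibre minimises $F$. By the Lagrange conditions, each derivative $\partial_jK$ agrees at $u_1,\dots,u_m$ with an affine function.

Put $H(y)=(\partial_jK)(B_vy)$ and $t=(m/N)B_v^{-1}v$. For every $y\in\mathcal S_N$, the quadratic form $H$ then agrees with an affine function at $t,y_1,\dots,y_N$. Since $t=\sum_i(1/N+t\cdot y_i)y_i$, with coefficients summing to one,

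$$H(t)=\frac{\operatorname{tr}H}{N}+\sum_i(t\cdot y_i)H(y_i).$$

Replacing $y$ by $-y$ shows that $H(t)=\operatorname{tr}H/N$, and that the last sum vanishes on $\mathcal S_N$.

We claim that $H=c_1|y|^2$ if $t\neq0$. This is trivial for $r=1$. For $r\ge2$, consider the cubic forms whose sum over $y_1,\dots,y_N$ vanishes on $\mathcal S_N$. They form an $O(r)$-invariant space. On $\mathcal S_N$ we have $y_i\cdot y_j=\delta_{ij}-1/N$, so this space contains the multiples of $|y|^2$. It is proper, because $\sum_i(y_1\cdot y_i)^3=(r^3-r)/N^3\neq0$. The harmonic cubics form an irreducible complement of the multiples of $|y|^2$, so the space consists exactly of these multiples. Thus $|y|^2$ divides $(t\cdot y)H(y)$, which proves the claim.

It follows that $c_1(|t|^2-r/N)=0$. Outside the null set where $|t|^2\in\{0,r/N\}$, we get $H=0$ for every $j$. Hence $K=0$ and $F=0$. $\square$

*Proof of Theorem 1(c).* Fix an integer $J\ge2$. Put $d_j=\binom{j+r-1}{j}$ and $m_0=r+1+\sum_{j=1}^Jjd_j$. We show that $\mathcal P_k$ contains no obstruction if

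$$k\,\frac{J+1}{J-1}<2(m-m_0). \tag{6}$$

This yields $\nu\ge m-m_0-2m/(J+1)$. Since $m_0\le C_rJ^{r+1}$, the choice $J=\lceil m^{1/(r+2)}\rceil$ then proves (c).

Let $F\in\mathcal P_k$ be non-negative on $\mathcal S_m$ and vanish on $\{u_1=v\}$. Write $\mathcal S_m^{\mathbb C}$ for the complex solutions of the equations defining $\mathcal S_m$. By Witt's theorem this is a single orbit of a complex orthogonal group, and so is the complex fibre $\iota_v(\mathcal S_{m-1}^{\mathbb C})$. The polynomial $F$ and its derivatives along infinitesimal rotations vanish on the real fibre. They vanish on the complex fibre too, since a real orthogonal group is Zariski dense in the complex one. By symmetry, $F$ vanishes to second order on each submanifold $\{u_i=v\}$ of $\mathcal S_m^{\mathbb C}$.

Take $u^0\in\mathcal S_m$ whose last $r+1$ points are affinely independent. For each $j\le J$, choose vectors $a_{j1},\dots,a_{jd_j}$ whose $j$th tensor powers are linearly independent. Define a configuration $u(t,\lambda)$, for complex $t$ and $\lambda=(\lambda_{jl})$, as follows.

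- The first $m-m_0$ points are $v+t(u_i^0-v)$.
- The last $r+1$ points are those of $u^0$.
- The remaining points are split into groups $(j,l)$ of size $j$. In group $(j,l)$, the points of $u^0$ are displaced by $\lambda_{jl}\,\omega\,a_{jl}$, where $\omega$ runs through the $j$th roots of unity.

Impose the equations $p_\alpha(u(t,\lambda))=p_\alpha(u^0)$ for $1\le|\alpha|\le J$. They imply $u(t,\lambda)\in\mathcal S_m^{\mathbb C}$. There is one unknown more than there are equations, so the solution $(1,0)$ lies on an irreducible algebraic curve $\Gamma$ of solutions.

On $\Gamma$ we have $|\lambda|\le C(1+|t|)$. Otherwise, rescaling by $|\lambda|$ and passing to a limit would give a non-zero solution of

$$\sum_{j\mid i}j\sum_l\lambda_{jl}^{\,i}\,a_{jl}^{\otimes i}=0,\qquad i=1,\dots,J.$$

These equations successively force $\lambda_{1l}=0,\ \lambda_{2l}=0,\dots$, a contradiction. In particular, $|t|\to\infty$ at the points at infinity of $\Gamma$.

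On $\Gamma$, the power sums with $|\alpha|\le J$ are constant. The others are $O((1+|t|)^{|\alpha|})$, and for them $|\alpha|\le(|\alpha|-2)(J+1)/(J-1)$. By (6), the rational function

$$\Phi=t^{-2(m-m_0)}F(u(t,\lambda))$$

tends to zero at infinity on $\Gamma$.

Now consider a point of $\Gamma$ with $t=0$. The last $r+1$ points are affinely independent, so the defining equations of $\mathcal S_m^{\mathbb C}$ have full rank in those points alone. The vectors $u_i-v$, $i\le m-m_0$, are therefore part of a local holomorphic chart. Every monomial in the Taylor series of $F$ has degree at least two in each of these vectors. So $\Phi$ is bounded near this point.

Thus $\Phi$ extends to a holomorphic function on the compact Riemann surface of $\Gamma$. It is constant, and hence zero. We conclude that $F(u^0)=0$. Such $u^0$ are dense in $\mathcal S_m$, so $F$ is not an obstruction. $\square$

## Appendix C. Proofs of Results in Section 4

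*Proof of Theorem 2.* By equivariance we may standardise the summary separately at each $\theta$. Let $\bar g$ be the mean of $L$ under $\bar f$, and put $\rho(x)=(1+\|x\|^2)^{-\beta/2}$ with $\beta>mr$. Multiplying $m$ copies of (A1) gives

$$\big|\bar f^{\otimes m}-F\phi^{\otimes m}\big|\le C\epsilon^{k+1}\rho,\qquad F=\Big[\exp\sum_j\epsilon^j\sum_iV_j(x_i)\Big]_k .$$

Since $\sum_iV_j(x_i)\in\mathcal F_j$, we have $F\in\mathcal F_k$. Now

$$\bar g(z)=\int L\,\bar f^{\otimes m}\,dx,\qquad \bar f(z)=\int\bar f^{\otimes m}(z,x_2,\dots,x_m)\,dx_2\cdots dx_m .$$

The contributions of $F\phi^{\otimes m}$ to these two integrals agree by Lemma 1(b). By Lemma 1(a),

$$|\bar g(z)-\bar f(z)|\le2C\epsilon^{k+1}\int\rho(z,x_2,\dots,x_m)\,dx_2\cdots dx_m\le C'\epsilon^{k+1}(1+|z|)^{(m-1)r-\beta}.$$

The exceptional set of $z$ does not depend on $n$ or $\theta$, because $\mathcal F_k$ has a countable basis. Since $\beta$ is arbitrary, (4) follows.

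Next, we have the elementary inequality

$$\|\hat\Pi_n(\cdot\mid z)-\Pi_n(\cdot\mid z)\|_{TV}\le\frac{\int|g_{n,\theta}(z)-f_{n,\theta}(z)|\,\pi(d\theta)}{\int f_{n,\theta}(z)\,\pi(d\theta)}. \tag{7}$$

The denominator is the density of $s_o$. Therefore $\mathcal E_n\le\sup_\theta\|g_{n,\theta}-f_{n,\theta}\|_1=O(\epsilon^{k+1})$.

For stability, note that $\bar f^{\otimes m}\le C\rho$, and that $\bar g(z)\to\phi(z)$ uniformly in $\theta$. For almost every standardised $z$ and all large $n$,

$$E[W_n1_{\{W_n>K\}}\mid\theta,z]\le\min\Big\{1,\ \frac{2C}{\phi(z)}\int L\,1_{\{L>K\phi(z)/2\}}\,\rho\,dx\Big\}.$$

The bound tends to zero as $K\to\infty$, since $\int L\rho\,dx<\infty$ by Lemma 1(a). The densities $\bar f$ have a common integrable majorant, so dominated convergence completes the proof. $\square$

*Proof of Corollary 1.* Outside an event of arbitrarily small probability, $|s_o-\mu_{n,\theta_o}|\le C\epsilon$. By (4) with $\beta>d$, the numerator of (7) is then $O(\epsilon^{k+1+d-r})$. By (A1), $f_{n,\theta}(s_o)\ge c\epsilon^{-r}$ for $|\theta-\theta_o|\le\epsilon$ and large $n$. So the denominator is at least $c\epsilon^{d-r}$. $\square$

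The lower bounds use a countable family of test distributions. Fix $k\ge1$ and a positive definite matrix $\Sigma$ with rational entries. Consider vectors $\xi$ which are the sum of an $N(0,\Sigma/2)$ vector and an independent bounded vector with mean zero and covariance $\Sigma/2$. Perturbing a uniform density on an ellipsoid by polynomials shows that their cumulants $\kappa=(\kappa_\alpha)_{3\le|\alpha|\le k+2}$ cover an open set.

Choose finitely many of these laws, so that a polynomial in $\kappa$ of degree at most $k$ is determined by its values at their cumulants. Add the law $N(0,\Sigma)$. Let $\Xi$ be the union of these lists over all rational $\Sigma$. For $\eta=(\mu,\xi)\in\mathbb R^r\times\Xi$, let $f_{n,\eta}$ be the density of $\mu+n^{-1/2}\sum_{j\le n}\xi_j$. By Remark 1, each $f_{n,\eta}$ satisfies (A1). We write $\Lambda(f)$ for $\int f\,d\Lambda$.

**Lemma 4.** *Fix $z$. Let $\Lambda_n$ and $\Lambda_n'$ be non-negative measures on $(\mathbb R^r)^m$, with $\Lambda_n'$ carried by $\{x_1=z\}$. Suppose that along some sequence of $n$, for all $\xi\in\Xi$ and all $\mu$ in a dense set,*

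$$\Lambda_n'(f_{n,\eta}^{\otimes m})=O(1),\qquad \Lambda_n(f_{n,\eta}^{\otimes m})-\Lambda_n'(f_{n,\eta}^{\otimes m})=o(\epsilon^k).$$

*Then along a subsequence, $\phi^{\otimes m}\Lambda_n$ and $\phi^{\otimes m}\Lambda_n'$ converge weakly to finite measures $Q$ and $Q'$. The absolutely continuous part of $Q$ has mass at most $Q'\{x:\ v\text{ is $k$-feasible}\}$.*

*Proof.* The normal members of $\Xi$ show that both sequences of measures give bounded integrals to $e^{-c\|x\|^2}$, for every $c>0$. Pass to vague limits $\Lambda$ and $\Lambda'$. The integrals of all continuous functions with Gaussian decay then converge. Put $Q=\phi^{\otimes m}\Lambda$ and $Q'=\phi^{\otimes m}\Lambda'$.

The remainder in the Edgeworth expansion of $f_{n,\eta}$ to order $k$ is uniformly $O(\epsilon^{k+1})$. By Hoeffding's inequality and the normal component of $\xi$, it is also $O(e^{-c|y|^2})$. Take a weighted geometric mean of these two bounds, and multiply $m$ copies of the expansion. This gives

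$$f_{n,\eta}^{\otimes m}=\Big[\exp\sum_{|\alpha|\ge3}\epsilon^{|\alpha|-2}\frac{\kappa_\alpha}{\alpha!}\,p_\alpha(-\partial)\Big]_k\phi_{\mu,\Sigma}^{\otimes m}+O\big(\epsilon^{k+1/2}e^{-c\|x\|^2}\big).$$

Integrate against $\Lambda_n-\Lambda_n'$. The main term becomes a polynomial in $\kappa$ of degree at most $k$, whose values at the chosen cumulants are $o(\epsilon^k)$. Its coefficients are therefore $o(\epsilon^k)$. Hence, for every monomial $P\in\mathcal P_k$,

$$(\Lambda-\Lambda')\big(P(-\partial)\phi_{\mu,\Sigma}^{\otimes m}\big)=0 .$$

By continuity this holds for all $(\mu,\Sigma)$. Differentiation in $\mu$ and $\Sigma$ supplies arbitrary factors $p_\alpha(-\partial)$ with $|\alpha|\le2$. So it holds at $(0,I)$ for every $P\in\mathcal F_k$.

Let $\Delta$ be the Laplacian on $(\mathbb R^r)^m$. Then $P(-\partial)\phi^{\otimes m}=(e^{-\Delta/2}P)\phi^{\otimes m}$. The operator $\Delta$ preserves $\mathcal F_k$. Indeed, $\Delta p_\alpha$ is a combination of power sums of degree $|\alpha|-2$, and $\nabla p_\alpha\cdot\nabla p_{\alpha'}$ is a combination of power sums of degree $|\alpha|+|\alpha'|-2$. Thus $e^{-\Delta/2}$ is a bijection of $\mathcal F_k$, and

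$$Q(F)=Q'(F)\qquad\text{for all }F\in\mathcal F_k .$$

For each such $F$, the images of $FQ$ and $FQ'$ under $(p_\alpha)_{1\le|\alpha|\le2}$ have the same moments. They also have a finite exponential moment, so they coincide. It follows that $T$ has the same distribution under $Q$ and $Q'$. For almost every $T$ with $S$ non-singular, it also follows that all elements of $\mathcal P_k$, as functions of the shape, have the same conditional means under $Q$ and $Q'$.

The vector $v$ is a function of $T$, and under $Q'$ we have $u_1=v$. So $v$ lies almost surely in the closure of $\mathcal B$ whenever $S$ is non-singular. If $v\in\mathcal B$ is infeasible, an obstruction at $v$ has conditional mean zero under $Q'$, and hence under $Q$. The conditional law of $u$ under $Q$ is then singular with respect to $\sigma_m$. Consequently, the absolutely continuous part of $Q$ gives no mass to such $T$.

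That part also ignores the Lebesgue null set where $S$ is singular or $v\in\partial\mathcal B$. It is therefore carried by $\{v\text{ is $k$-feasible}\}$. This set has the same mass under $Q$ and $Q'$. $\square$

*Proof of Theorem 3.* Take $k=2\nu$, and let $\eta_0$ denote the standard normal case, so that $f_{n,\eta_0}=\phi$. For $\eta\in\mathbb Q^r\times\Xi$, consider the model with parameter values $\eta_0$ and $\eta$ and equal prior weights. Suppose $\mathcal E_n=o(\epsilon^k)$ in each of these countably many models. We show that $L_n$ is unstable in them.

The density of $s_o$ is at least $\phi/2$. By a diagonal argument, there is a subsequence along which the total variation distance at $z$ is $o(\epsilon^k)$, for almost every $z$ and for every $\eta$. Fix such a $z$. Since $f_{n,\eta}(z)$ has a positive limit, eventually $0<g_{n,\eta_0}(z)<\infty$, and

$$\frac{g_{n,\eta}(z)}{g_{n,\eta_0}(z)}=\frac{f_{n,\eta}(z)}{\phi(z)}+o(\epsilon^k).$$

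Put $W_n(x)=L_n(x;z)/g_{n,\eta_0}(z)$. Along any further subsequence, Lemma 4 applies to

$$\Lambda_n=W_n(x)\,dx,\qquad \Lambda_n'=\phi(z)^{-1}\,\delta_z(dx_1)\,dx_2\cdots dx_m .$$

Here $Q'=\delta_z\otimes\phi^{\otimes(m-1)}$. Let $\zeta(z)=1-Q'\{v\text{ is $k$-feasible}\}$.

The measures $W_n1_{\{W_n\le K\}}\phi^{\otimes m}dx$ are tight. Any weak limit of them is absolutely continuous and is dominated by the corresponding $Q$. Its mass is thus at most $1-\zeta(z)$. Since $W_n$ has mean one, along the original subsequence

$$\liminf_nE[W_n1_{\{W_n>K\}}\mid\theta=\eta_0,\ s_o=z]\ge\zeta(z).$$

If $x_1=z$ is itself standard normal, then $v=u_1$ has density $\gamma$. By Fatou's lemma, for every $K$,

$$\limsup_nE[W_n1_{\{W_n>K\}}]\ge\frac12\int\zeta\phi\,dz=\frac12\int_{\{v\in\mathcal B\text{ not $k$-feasible}\}}\gamma(v)\,dv .$$

The right side is positive by the definition of $\nu$. $\square$

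*Proof of Theorem 4.* Take $k=2(m-r)$. Suppose that $L_n$ is stable and has error $o(\epsilon^k)$ in the location model of every $\xi\in\Xi$. Put $c_n(\xi)=\int g_{n,\eta}(z)\,dz$, which does not depend on $\mu$. By translation invariance, the assumption on the error reads

$$\int\Big|\frac{g_{n,\eta}(0)}{c_n(\xi)}-f_{n,\eta}(0)\Big|\,d\mu=o(\epsilon^k). \tag{8}$$

Rescale $L_n$ so that $c_n=1$ for standard normal $\xi$.

The noise is asymptotically uniformly integrable and its mean tends to one. So it exceeds $1/2$ with probability bounded away from zero. Together with (8), this gives a $c>0$ such that the set

$$E_n=\{x:\ L_n(x;0)\ge c\,c_n(\xi)\}$$

has probability at least $c$ under the law of $(x_i-s_o)_{i\le m}$, for large $n$. That law converges in total variation to a non-singular normal law. Hence the probability of $E_n$ is bounded away from zero under any fixed non-singular normal law. In the standard normal model the expectation of $L_n$ is at most $\sup\phi$. It follows that $c_n(\xi)=O(1)$ for every $\xi$.

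By (8), along a subsequence, $g_{n,\eta}(0)-c_n(\xi)f_{n,\eta}(0)=o(\epsilon^k)$ for all $\xi$ and almost all $\mu$. The two terms are the integrals of $f_{n,\eta}^{\otimes(m+1)}$ against

$$\Lambda_n=dx_0\ L_n(x;0)\,dx,\qquad \Lambda_n'=\delta_0(dx_0)\,\Big(\int L_n(x;z)\,dz\Big)dx .$$

Apply Lemma 4 to these configurations of $m+1$ points, with $x_0$ as the first point. By Theorem 1(a) for $m+1$ points, no $v$ is $k$-feasible, so $Q$ is singular.

On the other hand, $\Lambda_n\ge c\,1_{E_n}(x)\,dx_0\,dx$, where $E_n$ is the set obtained from the standard normal model. So $Q$ dominates a non-zero absolutely continuous measure. This is a contradiction. $\square$

*Proof of Theorem 5.* Put $N=m-1$, $\delta=\det B_v$ and $h=c\,\delta^{k+2}$, where $c$ is a small constant depending on $(m,r,k)$. Let $|v'-v|\le h$. Then $v'\in\mathcal B$, the ratio $\det B_{v'}/\delta$ lies in $[1/2,2]$, and

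$$\|B_{v'}^{-1}\|\le2/\delta,\qquad \|B_vB_{v'}^{-1}-I\|\le Ch/\delta^2 .$$

With $\tau'=B_{v'}^{-1}\tau$, formula (5) gives

$$\mathcal I_{v'}^{-1}\mathcal I_vM(\tau)=e^{\tau'\cdot(v'-v)/N}M(B_v\tau')+e^{\tau'\cdot v'/N}\big(e^{\tau'\cdot v}-e^{\tau'\cdot v'}\big).$$

If $M$ comes from a point of $\mathcal S_N$, the coefficients of degree at most $k+2$ in this series differ from those of $M$ by at most $Ch\delta^{-(k+2)}=Cc$.

Since $k\le q-1$, Lemma 3 shows that the inner product of $L^2(\sigma_N)$ is non-degenerate on $\mathcal P_k$. So there is a unique $\psi_{v,v'}\in\mathcal P_k$ such that

$$\int P\,\psi_{v,v'}\,d\sigma_N=\int P\circ\mathcal I_{v'}^{-1}\circ\mathcal I_v\,d\sigma_N\qquad\text{for all }P\in\mathcal P_k .$$

By the preceding estimate, $|\psi_{v,v'}-1|\le Cc\le1$ on $\mathcal S_N$ when $c$ is small enough. Thus $\psi_{v,v'}$ is a probability density.

Draw $v'$ uniformly from the ball of radius $h$ about $v$, and then draw $y$ from $\psi_{v,v'}\sigma_N$. Let $w(\cdot\mid v)$ be the density of $\iota_{v'}(y)$ with respect to $\sigma_m$. Taking $P=F\circ\mathcal I_{v'}$ verifies (1). The construction is orthogonally invariant, and $\gamma(v)w\le Ch^{-r}$. Hence

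$$L\le C(\det S)^{-1/2}\,\delta^{-(k+2)r}.$$

This bound is a function of $(T,z)$. Use it for $a-1$ of the factors of $L^a$, and apply Lemma 1(a) to the remaining factor. At $x_1=z$ we have $\delta^2=\det S'/\det S$, where $S'$ is the scatter matrix of $x_2,\dots,x_m$. The polynomial growth of $\det S$ is absorbed by the decay in (A1). With $t=(a-1)(k+2)r$, we obtain for every $\beta$

$$\int L^a\,\bar f^{\otimes m}\,dx\le C\int(\det S')^{-t/2}\Big(1+\sum_{i\ge2}|x_i|^2\Big)^{-\beta/2}dx_2\cdots dx_m .$$

For standard normal points, $\det S'$ is a product of independent chi-squared variables with $m-2,\dots,q$ degrees of freedom. Since $t<q$, the homogeneous function $(\det S')^{-t/2}$ is locally integrable. The right side is therefore finite for large $\beta$. Finally, $\bar g\to\phi$ uniformly outside a null set by Theorem 2, and the claim follows. $\square$
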